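# Existence of the Exact Solution under the Diffusion Non-Additive Prior: A Sharp Error-Function Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity emulators with a tuning parameter aim at the exact solution, the limit of the simulator output under refinement. The Diffusion Non-Additive (DNA) model of Heo, Boutelet, Wang and Sung generates each fidelity level by passing the previous one through a single shared Gaussian process. Under this prior, the existence of the limit is a random event. We study its probability $p$ and compare it with $q=\operatorname{erf}(\sqrt{\theta_y}/(2\tau))$, where $\tau^2$ is the process variance and $\theta_y$ is the lengthscale parameter of the lower-fidelity output. We prove that: (i) $0<p\le q<1$ for all hyperparameters; (ii) $1-p\sim1-q$ as $\theta_y\to\infty$; (iii) $p\sim q$ as $\theta_y\to0$; and (iv) in both limits, the law of the exact solution and the probability of first-order convergence have explicit asymptotic forms. The main step shows that when a strongly expanding Gaussian map happens to have an attracting fixed point, that point captures the recursion with probability tending to one.

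*Keywords*: Multi-Fidelity Simulation, Deep Gaussian Process, Kac–Rice Formula, Interval Dynamics, Uncertainty Quantification

## 1 Introduction

A numerical simulator is trusted because its output settles down as the discretization is refined. The limit, called the exact solution, is the quantity of scientific interest, and every affordable run only approximates it. Multi-fidelity models combine runs at several resolutions to predict this limit and to quantify the remaining uncertainty.

For example, take a finite element code whose mesh is repeatedly halved. Numerical analysis typically guarantees that the outputs converge, and a prior for them should reflect this. The additive model of Tuo, Wu and Yu (2014) and the probabilistic Richardson extrapolation of Oates et al. (2025) do so by construction, since they write each output as the exact solution plus a vanishing error. The Diffusion Non-Additive (DNA) model of Heo et al. (2025) instead obtains each output by applying one Gaussian process (GP) to the previous output. Refinement then amounts to iterating a random map, and the iterates need not converge.

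Infinite compositions of GPs have mostly been studied with independent layers. Dunlop et al. (2018) gave a condition under which such compositions collapse to constant functions. Kozdoba and Mannor (2026) found the sharp threshold for this collapse and a stationary law beyond it. Their analyses use a Markov property that is lost when one sample path is reused (see Ridderbusch et al., 2023). For wide networks with shared weights, Gao et al. (2023) prove convergence when the weights are small enough to give a contraction, and Agarwala and Schoenholz (2022) predict its breakdown from the Jacobian spectrum. Fyodorov and Khoruzhenko (2016) and Ben Arous et al. (2021) count equilibria of random Gaussian systems with the Kac–Rice formula.

None of these results gives the probability that a shared GP recursion converges. Contraction is only a sufficient condition, and a count of stable equilibria does not show that a trajectory reaches one. The closest work in the expanding regime concerns circle maps of large amplitude, for which Takahasi (2009) proves chaos at most parameters and Blumenthal and Yang (2018) prove it under small independent noise. Those maps have a fixed finite set of nondegenerate critical points. Here the number of critical points diverges, some are nearly degenerate, and we must show that the chaotic motion eventually ends.

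In this paper, we ask how often the DNA prior has an exact solution. The answer is governed by the *gain* $g=\tau\sqrt{2/\theta_y}$, the prior standard deviation of the slope linking consecutive levels. Our contributions are as follows. (i) The probability of convergence is at most the probability $q$ that a $\mathcal N(0,g^2)$ variable lies in $(-1,1)$. (ii) For small gain, the failure probability is asymptotic to $1-q$, with an explicit error bound. (iii) For large gain, the probability of convergence is asymptotic to $q$, although the map is then expanding on nearly all of its range. (iv) In both regimes we identify the law of the limit and the probability of first-order convergence. To our knowledge, these are the first sharp asymptotics for the probability that the iterates of one scalar GP sample converge.

Section 2 formulates the problem and Section 3 states the main results. Section 4 develops the capture argument for large gain, and Section 5 concludes. All proofs are in the Supplementary Materials.

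## 2 DNA Prior with Infinitely Many Fidelity Levels

### 2.1 Problem Setup

Let $\Omega\subset\mathbb R^d$ be the input space. As in the complexity theorem of Heo et al. (2025), the tuning parameters are $t_l=t_0T^{-l}$ with $T>1$. The DNA prior is

$$f_1(\mathbf x)=W_1(\mathbf x),\qquad f_l(\mathbf x)=W(t_l,\mathbf x,f_{l-1}(\mathbf x)),\quad l\ge2 .$$

Here $W_1\sim\mathcal{GP}(\alpha_1,\tau_1^2K_1)$ and $W\sim\mathcal{GP}(\alpha,\tau^2K)$ are independent, $\tau_1,\tau>0$, and $K_1$ is a correlation kernel. The kernel $K$ is the nonseparable kernel of Gneiting (2002),

$$K=\psi^{-\frac{\beta(d+1)}2-\delta}\exp\Big\{-\psi^{-\beta}\Big[\frac{(y-y')^2}{\theta_y}+\sum_{j=1}^d\frac{(x_j-x_j')^2}{\theta_j}\Big]\Big\},\qquad \psi=1+\frac{(t-t')^2}{\theta_t},$$

with $0\le\beta\le1$ and $\delta>0$.

Fix $\mathbf x\in\Omega$, and let $\mathcal E$ be the event that $f_\infty(\mathbf x)=\lim_l f_l(\mathbf x)$ exists. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_g$ be the $\mathcal N(0,g^2)$ density. Define

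$$g=\tau\sqrt{2/\theta_y},\qquad p(g)=\mathbb P(\mathcal E),\qquad q(g)=2\Phi(1/g)-1=\operatorname{erf}\Big(\frac{\sqrt{\theta_y}}{2\tau}\Big).$$

Limits in $g$ are taken by varying $\theta_y$ with all other parameters fixed.

### 2.2 Reduction to the Iteration of a Random Map

Put $y_l=\sqrt{2/\theta_y}\,(f_l(\mathbf x)-\alpha)$. Then

$$y_l=F_l(y_{l-1}),\qquad F_l=g\,\xi(t_l,\cdot),$$

where $\xi$ is a centered stationary Gaussian field with covariance

$$\psi^{-\beta(d+1)/2-\delta}\exp\{-\psi^{-\beta}(y-y')^2/2\}.$$

The law of $\xi$ does not depend on $g$. The starting value $y_1$ is normal with standard deviation $g\tau_1/\tau$ and is independent of $\xi$. We write $\xi(y)=\xi(0,y)$ and $F=g\,\xi(0,\cdot)$.

We use the following standard facts. The field $\xi$ is smooth, and each $F_l$ is analytic and nonconstant, as is $F$. By the Borell–TIS inequality, the supremum of any fixed partial derivative of $\xi$ over $[0,t_1]\times[j,j+1]$ has Gaussian tails. Hence $\sup_{t\le t_1}|\xi(t,y)|=o(|y|)$ almost surely.

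It follows that all large intervals centered at zero are mapped into themselves by $F$ and by every $F_l$. In particular, $(y_l)$ is bounded and $F$ has finitely many fixed points. Also $F_l\to F$ in $C^1$ on compact sets, so on $\mathcal E$ the limit $y_\infty$ is a fixed point of $F$. Its slope is

$$\lambda_\infty=F'(y_\infty)=\partial_yW(0,\mathbf x,f_\infty(\mathbf x)).$$

**Remark 1.** With $L$ levels, Heo et al. (2025) represent the exact solution by $W(0,\mathbf x,f_L(\mathbf x))$, which depends on $L$. Its difference from $f_{L+1}(\mathbf x)$ tends to zero. It therefore stabilizes as levels are added precisely on the event $\mathcal E$.

## 3 Probability that the Exact Solution Exists

### 3.1 A Bound for All Hyperparameters

Let $\mathbb P_{z,\lambda}$ be the law of $(\xi,y_1)$ under Gaussian conditioning on $F(z)=z$ and $F'(z)=\lambda$. Define the *capture probability*

$$\pi_g(z,\lambda)=\mathbb P_{z,\lambda}(y_l\to z).$$

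**Lemma 1.** *On $\mathcal E$ we have $|\lambda_\infty|<1$ almost surely. For every Borel set $A\subset\mathbb R\times(-1,1)$,*

$$\mathbb P\big(\mathcal E,\ (y_\infty,\lambda_\infty)\in A\big)=\iint_A(1-\lambda)\,\phi_g(z)\,\phi_g(\lambda)\,\pi_g(z,\lambda)\,dz\,d\lambda .\tag{1}$$

With $\pi_g$ replaced by one, the integral over $\mathbb R\times(-1,1)$ equals $q(g)$, which is the expected number of attracting fixed points of $F$. This gives an upper bound on $p(g)$. A lower bound comes from counting orbits of period two.

**Theorem 1.** *For all values of the hyperparameters, $0<p(g)\le q(g)<1$ and*

$$1\le\frac{1-p(g)}{1-q(g)}\le1+24g .$$

*In particular, $1-p(g)\sim\sqrt{2/\pi}\;g\,e^{-1/(2g^2)}$ as $g\to0$.*

These bounds do not involve $\beta$, $\delta$, $\theta_t$ or $T$, so no choice of those parameters removes the failure. An additive link has slope one. If that slope is to lie within one prior standard deviation of zero, then $g\ge1$, and the exact solution exists with probability at most $0.683$.

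The behavior also differs from that of independent layers, where collapse obeys a zero–one law with threshold $g\approx1.887$ in dimension one (Kozdoba and Mannor, 2026). With a shared process, both convergence and nonconvergence have positive probability at every gain.

### 3.2 Sharpness at Large Gain

For large $g$, the iterates range over an interval of length of order $g$, and the typical slope is also of order $g$. The region that an attracting fixed point draws in directly has length only of order $1/g$. Nevertheless, the recursion finds it.

**Theorem 2.** *For every $\zeta\in\mathbb R$ and $\lambda\in(-1,1)$, we have $\pi_g(g\zeta,\lambda)\to1$ as $g\to\infty$. Consequently,*

$$p(g)\sim q(g)\sim\sqrt{\frac2\pi}\,\frac1g=\frac{\sqrt{\theta_y}}{\sqrt\pi\,\tau}.$$

Thus the same error function gives the leading term of the rare event at both ends of the parameter range.

### 3.3 Law of the Limit and Order of Convergence

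Let $\nu_g$ be the distribution on $(-1,1)$ with density $(1-\lambda)\phi_g(\lambda)/q(g)$.

**Corollary 1.** *Given $\mathcal E$, the law of $(f_\infty(\mathbf x),\lambda_\infty)$ is within total variation distance $1-p(g)/q(g)$ of $\mathcal N(\alpha,\tau^2)\otimes\nu_g$. This distance tends to zero both as $g\to0$ and as $g\to\infty$.*

As $g\to\infty$, the density of $\nu_g$ tends to $(1-\lambda)/2$. The limiting link is then decreasing with conditional probability tending to $3/4$.

The error analysis of Heo et al. (2025) concerns a deterministic simulator that is Lipschitz in $t$, so that $f_l(\mathbf x)-f_\infty(\mathbf x)=O(t_l)$. Let $p_1(g)$ be the prior probability that the limit exists and is approached at this rate.

**Corollary 2.** *We have $0\le q(Tg)-p_1(g)\le q(g)-p(g)$. Hence $1-p_1(g)\sim1-q(Tg)$ as $g\to0$, and $p_1(g)\sim q(Tg)$ as $g\to\infty$.*

For mesh halving and $g=1$, the prior probability of first-order convergence is therefore at most $0.383$.

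## 4 Capture by an Attracting Fixed Point

This section states the steps leading to Theorem 2. We use finite-time conditions on critical orbits, in the spirit of Blumenthal and Yang (2018). The use of bounded criticality to shrink preimages comes from Mañé (1993) and Carleson, Jones and Yoccoz (1994). Repeated subdivision with bounded distortion goes back to Jakobson (1981).

### 4.1 Properties of a Typical Sample

Fix $\zeta$ and $\lambda$, work under $\mathbb P_{g\zeta,\lambda}$, and translate the fixed point to the origin. From now on,

$$F_l=g\{\xi(t_l,\cdot)-\zeta\},\qquad F=g\{\xi(0,\cdot)-\zeta\},$$

with $\xi$ conditioned on $\xi(0)=\zeta$ and $\xi'(0)=\lambda/g$. Define

$$a=300^{-300},\qquad M=40/a,\qquad m=200M/a,\qquad \rho=g^{-1/100},\qquad r=g^{-M},$$

$$R=[-g\log g,\ g\log g],\qquad R_0=\tfrac12R,\qquad Z=[-\rho^{1/2},\rho^{1/2}].$$

Let $\mathcal C$ be the set of zeros of $\xi'\xi''$ in $R$.

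Intervals are compact and nondegenerate, and $|\cdot|$ denotes Lebesgue measure. The interval $AJ$ has the same midpoint as $J$ and $A$ times its length. We write $F^n$ for the $n$th iterate and $J_n=F^n(J)$. Constants $C$ do not depend on $g$ or on the sample, and $g$ is assumed large.

**Lemma 2.** *With probability tending to one, the following hold.*

- **(G1)** *On $[0,t_1]\times R$, we have $|\xi-\zeta|\le\frac12\log g$, and all partial derivatives of $\xi$ of orders $1$ to $301$ are bounded by $\log g$. In particular, $F$ and all $F_l$ map $R$ into $R_0$.*
- **(G2)** *We have $|\xi''(0)|\ge1/\log g$. Each $y\in R$ satisfies $|\xi^{(k)}(y)|\ge\rho^{1/2}$ for some $2\le k\le300$.*
- **(G3)** *Each interval $J\subset R$ with $|J|\ge\rho^2$ satisfies $|F(J)|\ge g^{1/2}$ and $0\in F^2(J)$.*
- **(G4)** *Let $c\in\mathcal C$ with $|c|\ge\rho$. Then $|F^i(c)|\ge\rho^{1/4}$ for $1\le i\le m$, and fewer than $300$ of these indices satisfy $\min(|\xi'|,|\xi''|)(F^i(c))\le\rho^{1/2}$.*

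The remaining lemmas are deterministic consequences of (G1)–(G4).

By (G1), $\|F_l-F\|_{C^2(R)}\le Ct_l\,g\log g$, and all these maps have $C^3(R)$ norm at most $Cg\log g$. Over boundedly many compositions, the chain rule loses only a fixed power of $g$. Hence there is a deterministic level $l_0=O(\log g)$ such that

$$\|F_{l+n}\circ\dots\circ F_{l+1}-F^n\|_{C^2(R)}\le r^2\qquad(l\ge l_0,\ 1\le n\le m+2).\tag{2}$$

To describe the region near the fixed point, put

$$b=F''(0)/2,\qquad \kappa=(1-\lambda)/4,\qquad U=\{y:|\lambda+2by|\le1+3\kappa\}.$$

**Lemma 3.** *The interval $U$ contains $[-g^{-2},g^{-2}]$. Every orbit of the recursion that lies in $U$ at a level $l\ge l_0$ converges to zero, as does every orbit of $F$ starting in $U$. If $y\in Z$ is within $g^{-2}$ of $\mathbb R\setminus U$, then $|F'(y)|\ge1+2\kappa$.*

### 4.2 Growth of Small Intervals

For a nonconstant smooth map $h$ on an interval $J$, let $\bar h:[0,1]\to[0,1]$ be the map obtained by affinely rescaling $J$ and $h(J)$. We call $h$ *$(C,s)$-regular* on $J$ if

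$$|\bar h'|\le C,\qquad|\bar h''|\le C,\qquad|\bar h^{-1}(E)|\le C|E|^s\quad\text{for all Borel }E\subset[0,1].$$

An interval $J$ meeting $R_0$ is *$n$-admissible* if $|J_i|\le2\rho$ and $J_i\not\subset Z$ for $0\le i<n$.

**Lemma 4.** *If $1\le n\le m$ and $J$ is $n$-admissible, then $F^n$ is $(C,a)$-regular on $J$. If in addition $|J_n|\le2\rho$ and $J_n$ meets $Z$, then $|(F^n)'|\ge|J_n|/(C|J|)$ on $J$.*

The exponent $a$ does not deteriorate with the number of iterates. This is what allows $M$ and $m$ to be chosen after $a$.

**Lemma 5.** *Let $I\subset R_0$ be an interval with $r\le|I|\le\rho^2$ and $I\not\subset Z$. For some $1\le n\le m$, one of the following holds:*

- **(a)** *$\rho<|I_n|\le g$, and $F^n$ is $(C,a)$-regular on $I$;*
- **(b)** *$|(F^n)'|\ge2$ and $|(F^n)''|\le C\rho^{-1}|(F^n)'|^2$ on $I$.*

### 4.3 Capture and Loss

A *state* is a pair $(I,l)$, where $l\ge l_0$ and $I\subset R_0$ is an interval with $r\le|I|\le2r$. A point of $I$ *succeeds* if the recursion started there at level $l$ converges to zero.

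**Lemma 6.** *For every state $(I,l)$, the interval $I$ can be divided into finitely many intervals, labeled captured, discarded or continuing, with the following properties.*

1. *All captured points succeed.*
2. *The total discarded length is at most $1/g$ times the total captured length.*
3. *Each continuing interval is mapped diffeomorphically onto the interval of a new state by some $h=F_{l+n}\circ\dots\circ F_{l+1}$ with $n\ge1$. On the continuing interval,*

$$|h'|\ge1+\kappa,\qquad|h''|\le|h'|^2/r.\tag{3}$$

Because each loss is charged to a much larger capture, no estimate of the capture time is needed. Let $\Gamma=\exp\{2(1+\kappa)/\kappa\}$.

**Proposition 1.** *In every state, the proportion of points that do not succeed is at most $\Gamma/g$.*

Theorem 2 follows once the first $l_0$ levels are shown to carry $y_1$ into a state with bounded distortion.

## 5 Conclusion and Discussion

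Sharing one GP across fidelity levels makes the existence of the exact solution uncertain. Its prior probability is at most $\operatorname{erf}(\sqrt{\theta_y}/(2\tau))$, and this bound is asymptotically sharp for both long and short lengthscales. The bound can be computed from two fitted hyperparameters, so it offers a simple check of whether a DNA prior reflects the knowledge that the simulator converges.

Our results concern the prior at a fixed input, with the squared exponential version of the kernel. They do not contradict error bounds for a deterministic convergent simulator. At intermediate gain we obtain bounds on $p(g)$ but not its value, and the constants in the proof of Theorem 2 are too large to give a practical rate. The posterior probability of convergence, simultaneous convergence over $\Omega$, and the Matérn case remain open.

## References

- Agarwala, A. and Schoenholz, S. S. (2022). Deep equilibrium networks are sensitive to initialization statistics. arXiv:2207.09432.
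- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Ben Arous, G., Fyodorov, Y. V. and Khoruzhenko, B. A. (2021). Counting equilibria of large complex systems by instability index. *PNAS* 118.
- Block, L. and Franke, J. E. (1983). The chain recurrent set for maps of the interval. *Proc. Amer. Math. Soc.* 87.
- Blumenthal, A. and Yang, Y. (2018). Positive Lyapunov exponent for random perturbations of predominantly expanding multimodal circle maps. arXiv:1805.09219.
- Carleson, L., Jones, P. W. and Yoccoz, J.-C. (1994). Julia and John. *Bol. Soc. Brasil. Mat.* 25.
- Coppel, W. A. (1955). The solution of equations by iteration. *Proc. Cambridge Philos. Soc.* 51.
- Dunlop, M. M., Girolami, M. A., Stuart, A. M. and Teckentrup, A. L. (2018). How deep are deep Gaussian processes? *J. Mach. Learn. Res.* 19.
- Fyodorov, Y. V. and Khoruzhenko, B. A. (2016). Nonlinear analogue of the May–Wigner instability transition. *PNAS* 113.
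- Gao, T., Huo, X., Liu, H. and Gao, H. (2023). Wide neural networks as Gaussian processes: lessons from deep equilibrium models. arXiv:2310.10767.
- Gneiting, T. (2002). Nonseparable, stationary covariance functions for space–time data. *J. Amer. Statist. Assoc.* 97.
- Heo, J., Boutelet, R., Wang, W. and Sung, C.-L. (2025). Diffusion non-additive model for multi-fidelity simulations with tunable precision. arXiv:2506.08328.
- Jakobson, M. V. (1981). Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* 81.
- Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148.
- Kozdoba, M. and Mannor, S. (2026). How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.
- Mañé, R. (1993). On a theorem of Fatou. *Bol. Soc. Brasil. Mat.* 24.
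- Oates, C. J., Karvonen, T., Teckentrup, A. L., Strocchi, M. and Niederer, S. A. (2025). Probabilistic Richardson extrapolation. *J. R. Stat. Soc. B* 87.
- Ridderbusch, S., Ober-Blöbaum, S. and Goulart, P. (2023). The past does matter: correlation of subsequent states in trajectory predictions of Gaussian process models. *Proc. UAI*.
- Takahasi, H. (2009). Asymptotic likelihood of chaos for smooth families of circle maps. arXiv:0908.0448.
- Tuo, R., Wu, C. F. J. and Yu, D. (2014). Surrogate modeling of computer experiments with different mesh densities. *Technometrics* 56.

---

# Supplementary Materials

## S1 Proofs in Section 3.1

### S1.1 Proof of Lemma 1

We first derive a Kac–Rice identity with measurable weights. Let $\sigma_u\xi=\xi(\cdot,\cdot+u)$. For measurable $h\ge0$, set

$$n(u)=\mathbb E\sum_{z:\,F(z)-z=u}h(\sigma_z\xi).$$

Replacing $\xi$ by $\sigma_u\xi$, which has the same law, shows that $n(u)=n(0)$. Integrate over $u\in[0,1]$, apply the area formula, and use stationarity again:

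$$n(0)=\int\mathbb E\big[|1-F'(0)|\,h(\xi)\,\mathbf 1\{0\le F(0)-z\le1\}\big]\,dz=\mathbb E\big[|1-F'(0)|\,h(\xi)\big].$$

Given a measurable $H\ge0$, take $h(\xi)=H(F(0),\sigma_{-F(0)}\xi)$. At a fixed point $z$ we have $h(\sigma_z\xi)=H(z,\xi)$. Since $F(0)$ and $F'(0)$ are independent $\mathcal N(0,g^2)$ variables,

$$\mathbb E\sum_{z:\,F(z)=z}H(z,\xi)=\iint|1-\lambda|\,\phi_g(z)\phi_g(\lambda)\,\mathbb E_{z,\lambda}H(z,\xi)\,dz\,d\lambda.\tag{S1}$$

In particular, almost surely no fixed point has slope $\pm1$.

Now fix $\xi$. If two orbits converge to a fixed point of slope $\lambda$, the mean value theorem shows that their difference satisfies

$$\Delta_l=(\lambda+o(1))\,\Delta_{l-1}.\tag{S2}$$

When $|\lambda|>1$, this is compatible with $\Delta_l\to0$ only if the two orbits eventually coincide. Each $F_l$ is countable-to-one, so only countably many starting values converge to a repelling fixed point. This set has probability zero, because $y_1$ has a density and is independent of $\xi$.

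Formula (1) is now (S1) with $H(z,\xi)=\mathbf 1_A(z,F'(z))\,\mathbb P(y_l\to z\mid\xi)$. ∎

### S1.2 Proof of Theorem 1

The bound $p\le q$ follows from (1), since $\lambda\phi_g(\lambda)$ is odd.

For positivity, consider the event that $|y_1|\le1$ and that $|g\xi|\le1$ and $|g\,\partial_y\xi|\le\frac12$ on $[0,t_1]\times[-1,1]$. It has positive probability, because a centered Gaussian measure on a separable Banach space charges every ball about zero. On this event, the $F_l$ are uniform contractions of $[-1,1]$ converging to $F$, so $(y_l)$ converges.

It remains to bound $1-p$. For $g\ge1$ the claimed bound is trivial, since $25(1-q(1))>1$. Assume $g\le1$.

*Step 1: nonconvergence forces an orbit of period two.* We use two facts about a continuous self-map of a compact interval.

- If it has no orbit of least period two, then all its periodic points are fixed (Coppel, 1955).
- If its periodic points form a closed set, then every chain recurrent point is periodic (Block and Franke, 1983).

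Here $w$ is chain recurrent if, for every $\epsilon>0$, there are points $w=w_0,\dots,w_n=w$ with $n\ge1$ and $|F(w_i)-w_{i+1}|<\epsilon$.

The sequence $(y_l)$ lies in a compact $F$-invariant interval, and $y_{l+1}-F(y_l)\to0$. Each of its limit points is therefore chain recurrent. If $F$ has no orbit of period two, the two facts show that all limit points are fixed. Then $y_{l+1}-y_l\to0$, so the limit set is connected. It is also finite, so it is a single point. Hence $1-p\le\mathbb EN_2$, where $N_2$ is the number of orbits of least period two.

*Step 2: a formula for $\mathbb EN_2$.* For $s\in\mathbb R$ and $h>0$, let

$$S=\tfrac12\{F(s+h)+F(s-h)\},\qquad D=\tfrac12\{F(s+h)-F(s-h)\},$$

$$A=\tfrac12\{F'(s+h)+F'(s-h)\},\qquad B=\tfrac12\{F'(s+h)-F'(s-h)\}.$$

Orbits of period two correspond bijectively to zeros of $(s,h)\mapsto(S-s,\,D+h)$. The Jacobian determinant of this map is $A^2-B^2-1$.

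For a $C^2$ Gaussian field from an open subset of $\mathbb R^2$ to $\mathbb R^2$ with nondegenerate values, the expected number of zeros is the integral of its density at zero times the conditional mean of its absolute Jacobian determinant (Azaïs and Wschebor, 2009, Theorem 6.2 and Proposition 6.5).

The pairs $(S,B)$ and $(D,A)$ depend on the even and odd parts of $F$ about $s$, so they are independent. Their laws do not depend on $s$. Integrating over $s$ therefore removes the conditioning on $S$ and gives

$$\mathbb EN_2=\int_0^\infty p_D(-h)\,\mathbb E\big[\,|1-A^2+B^2|\ \big|\ D=-h\big]\,dh,$$

where $p_D$ is the density of $D$.

*Step 3: estimates.* We have $\operatorname{Var}D=g^2h^2/v$, where $v=2h^2/(1-e^{-2h^2})\ge1+h^2$. The function $v\mapsto\sqrt v\,\phi(\sqrt v/g)$ decreases for $v\ge g^2$. Therefore

$$p_D(-h)=\frac{\sqrt v}{gh}\,\phi\Big(\frac{\sqrt v}g\Big)\le\frac{1+h}{gh}\,\phi(1/g)\,e^{-h^2/(2g^2)}.$$

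Since $\operatorname{Cov}(A,D)=g^2he^{-2h^2}$, the conditional mean of $A$ is $\mu=-2h^2/(e^{2h^2}-1)$. It satisfies $1-h^2\le|\mu|\le1$, so $0\le1-\mu^2\le2h^2$.

The trapezoidal rule gives

$$A-\frac Dh=\frac1{4h}\int_{-h}^h(h^2-u^2)\,F'''(s+u)\,du .$$

As $\mathbb EF'''(0)^2=15g^2$, the conditional standard deviation $\sigma$ of $A$ is at most $2gh^2$. Also $\sigma\le g\le1$, and $\mathbb EB^2\le h^2\,\mathbb EF''(0)^2=3g^2h^2$. The conditional expectation in Step 2 is thus at most

$$(1-\mu^2)+2\sigma+\sigma^2+3g^2h^2\le(2+9g)h^2.$$

Integration yields $\mathbb EN_2\le(2+9g)(1+g\sqrt{\pi/2})\,g\,\phi(1/g)$. Mills' inequality gives $1-q\ge2g\phi(1/g)/(1+g^2)$. Hence

$$\frac{1-p}{1-q}\le(1+4.5g)(1+g\sqrt{\pi/2})(1+g^2)\le1+24g .$$

The last inequality holds by convexity, because the product equals $1$ at $g=0$ and is less than $25$ at $g=1$. ∎

## S2 Proofs in Section 4

We twice reveal a Gaussian field at successive points, each determined by the values already revealed. At each step, the conditional law is then given by the usual Gaussian regression formula with the points treated as fixed.

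### S2.1 Proof of Lemma 2

*(G1).* The conditioned field is the stationary field plus two regression terms. These have tight coefficients and bounded derivatives. The Gaussian tail bound in Section 2.2 and a union bound show that all the relevant suprema are $O(\sqrt{\log g})$ with probability tending to one.

*(G2).* The first claim holds because $\xi''(0)\sim\mathcal N(-\zeta,2)$.

The conditional covariance of $(\xi^{(2)},\dots,\xi^{(300)})(y)$ does not depend on $g$. It is continuous in $y$ and tends to the unconditioned covariance as $|y|\to\infty$. It is nonsingular everywhere, because distinct derivative evaluations of a process with positive spectral density are linearly independent. This vector and its subvectors therefore have densities bounded uniformly in $y$ and $g$.

Take a grid in $R$ of spacing $\rho$. If the second claim fails while (G1) holds, all $299$ derivatives are at most $2\rho^{1/2}$ in absolute value at some grid point. The probability of this is at most $C\rho^{-101}(\log g)\,\rho^{299/2}\to0$.

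*(G3).* Take a grid of spacing $\rho^2/2$. An interval $J$ with $|J|\ge\rho^2$ contains a grid cell $[y,y+\rho^2/2]$. If $|F(J)|<g^{1/2}$, then $\xi$ oscillates by less than $\rho^{50}$ on this cell. By (G1), its Taylor polynomial of degree $25$ at $y$ oscillates there by at most $3\rho^{50}$. Equivalence of norms on polynomials gives $|\xi^{(k)}(y)|\le C\rho^{50-2k}$ for $k=2,3,4$. The probability that this happens at some grid point is at most $C\rho^{-102}(\log g)\,\rho^{132}\to0$.

It remains to show that every subinterval of $R$ of length $g^{1/2}$ contains a zero of $\xi-\zeta$. Such an interval contains a block of $n=\lfloor g^{1/4}/3\rfloor$ consecutive nonzero points of $g^{1/4}\mathbb Z$. On a block, the mean and covariance of $\xi$ differ entrywise from $0$ and the identity by $O(e^{-\sqrt g/3})$. The values are therefore within total variation distance $o(g^{-2})$ of independent standard normals. They all lie on one side of $\zeta$ with probability at most $2\Phi(|\zeta|)^n+o(g^{-2})$. There are fewer than $g$ blocks, so a union bound applies.

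*(G4).* Write $j(y)=(\xi,\xi',\xi'')(y)$. We first show the following for the stationary process. If $y$ is at distance at least $s\le1$ from each of $v_1,\dots,v_n$, then

$$\operatorname{Cov}\big(j(y)\mid j(v_1),\dots,j(v_n)\big)\succeq c_n\,s^{6n+4}\,\mathrm{Id}.\tag{S3}$$

By stationarity, take $y=0$. For a unit vector $e\in\mathbb R^3$, let

$$h(u)=\exp(-u^2/2)\,P(u)\prod_{i=1}^n(1-u/v_i)^3,$$

where the quadratic $P$ is chosen so that $(h,h',h'')(0)=e$. The coefficients of $P$ are $O(s^{-2})$. The functions $\exp(-u^2/2)\,u^k/\sqrt{k!}$ are orthonormal in the reproducing kernel Hilbert space of $\xi$, so $\|h\|\le C_ns^{-3n-2}$.

The function $h$ and its first two derivatives vanish at each $v_i$. For any linear combination $X$ of the conditioning variables, the Cauchy–Schwarz inequality therefore gives $1\le\|h\|\operatorname{sd}(e\cdot j(0)-X)$. This proves (S3). The bound remains valid when we condition on fewer variables.

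Set $N=9m+15$, $s_0=g^{-\eta}$ and $s_{i+1}=s_i^{3N}$. Choose the constant $\eta>0$ so small that $\prod_{i=0}^ms_i^N\ge\rho^{1/4}$.

Take a grid in $R$ of spacing $\epsilon=g^{-2m-2}$. For a grid point $u_0$ with $|u_0|\ge s_0$, put $u_i=F^i(u_0)$ and reveal $j(u_0),j(u_1),\dots,j(u_m)$ in turn. Call $u_i$ *separated* if it is at distance at least $s_i$ from $0,u_0,\dots,u_{i-1}$. In that case, (S3) bounds the conditional density of $j(u_i)$, and of its subvectors, by $Cs_i^{-N}$.

Let $E_0$ be the event $\min(|\xi'|,|\xi''|)(u_0)\le\epsilon\log g$. Since $u_{i+1}=g(\xi(u_i)-\zeta)$, the probability that $E_0$ holds and $u_{i+1}$ is the first nonseparated point is at most

$$C\epsilon(\log g)\,s_0^{-N}s_i^{-N}\,\frac{s_{i+1}}g\le C\epsilon(\log g)\,\frac{s_0}g .$$

Next consider the event that $E_0$ holds, all the points are separated, and at least $300$ indices $1\le i\le m$ satisfy $\min(|\xi'|,|\xi''|)(u_i)\le2\rho^{1/2}$. Its probability is at most $C\epsilon(\log g)\,\rho^{150-1/4}$.

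There are $O(\epsilon^{-1}g\log g)$ grid points, and $\rho^{100}=1/g$. With probability tending to one, none of these events occurs at any of them.

Finally, let $c\in\mathcal C$ with $|c|\ge\rho$. By (G1) and (G2),

$$\xi''(y)=(1+o(1))\,\xi''(0)\qquad\text{uniformly for }|y|\le(\log g)^{-3}.\tag{S4}$$

As $|\xi'(0)|\le1/g$, neither $\xi'$ nor $\xi''$ vanishes on $\rho\le|y|\le(\log g)^{-3}$. Thus $|c|>(\log g)^{-3}\ge2s_0$. The grid point $u_0$ nearest to $c$ satisfies $|u_0|\ge s_0$ and $E_0$, and

$$|u_i-F^i(c)|\le(g\log g)^m\epsilon\le1/g\qquad(i\le m).$$

Since $s_i\ge2\rho^{1/4}$, both claims of (G4) follow. ∎

### S2.2 Proof of Lemma 3

By (G1) and (G2), $g/(2\log g)\le|b|\le g\log g$. This gives $[-g^{-2},g^{-2}]\subset U$.

Use the coordinate $w=by$. By (S4), $F'(y)=\lambda+(2+o(1))w$ uniformly on $Z$. A point within $g^{-2}$ of $\mathbb R\setminus U$ has $|\lambda+2w|\ge1+3\kappa-o(1)$, and hence $|w|\le|\lambda+2w|$. The derivative bound follows.

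By (S4) and (2), in this coordinate $F$ and all $F_l$ with $l>l_0$ are within $o(1)$ of $Q(w)=\lambda w+w^2$ in $C^1([-2,2])$. The substitution $w=1-\lambda-(2-\lambda)u$ turns $Q$ into the logistic map $u\mapsto(2-\lambda)u(1-u)$. For a parameter in $(1,3)$, it is classical that the nonzero fixed point of this map attracts all of $(0,1)$.

Thus the $Q$-basin of zero contains $\{|\lambda+2w|<2-\lambda\}$. Since $2-\lambda=1+4\kappa$, it contains the compact interval $bU$.

Choose a small interval centered at zero on which $|Q'|\le(1+|\lambda|)/2$. A fixed iterate of $Q$ maps $bU$ into its middle half. For large $g$, the perturbed maps therefore carry $bU$ into this interval and act on it as uniform contractions. They move the origin by amounts that tend to zero as $l\to\infty$, so the orbits converge to zero. ∎

### S2.3 Proof of Lemma 4

*One step.* Let $J$ meet $R_0$ with $|J|\le2\rho$, and fix a constant $A\ge3$. By (G1) and (G2), some $F^{(k)}$ with $2\le k\le300$ has constant sign on $AJ$ and varies there by a factor of at most two. Extend the rescaled map $\bar F$ to $A[0,1]$.

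Since $0\le\bar F\le1$ on $[0,1]$, a $k$th divided difference at equally spaced points gives $|\bar F^{(k)}|\le C$ on $A[0,1]$. Taylor's formula and equivalence of norms on polynomials then bound $\bar F$, $\bar F'$ and $\bar F''$ on $A[0,1]$ by a constant depending on $A$. In particular,

$$F(AJ)\subset C_A\,F(J).\tag{S5}$$

We next use a standard sublevel argument (compare Kleinbock and Margulis, 1998). A set $E\subset[-1,2]$ of positive measure contains $k$ points at mutual distances at least $|E|/(2k)$. The divided difference of $\bar F'$ at these points gives

$$\sup_{[-1,2]}|\bar F^{(k)}|\le C|E|^{1-k}\sup_E|\bar F'|.$$

Lagrange interpolation of $\bar F'$ at $k-1$ of the points, with its remainder, now gives

$$1\le\sup_{[0,1]}|\bar F'|\le C|E|^{1-k}\sup_E|\bar F'|.\tag{S6}$$

Hence $\{u\in[0,1]:|\bar F'(u)|\le\epsilon\}$ has measure at most $C\epsilon^{1/(k-1)}$. By Rolle's theorem, $\bar F$ is at most $k$-to-one. So for Borel $E\subset[0,1]$,

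$$|\bar F^{-1}(E)\cap[0,1]|\le C\epsilon^{1/(k-1)}+k|E|/\epsilon .$$

Optimizing over $\epsilon$ gives the bound $C|E|^{1/k}$. Thus $F$ is $(C,1/300)$-regular on $J$.

If $3J$ misses $\mathcal C$, then $|\bar F'|$ is monotone on $[-1,2]$. Apply (S6) to whichever of $[-1,0]$ and $[1,2]$ carries its smaller values. This gives $|\bar F'|\ge1/C$ on $[0,1]$, and so $F$ is $(C,1)$-regular on $J$.

*Several steps.* Under composition, regularity exponents multiply, and the constants remain bounded for $n\le m$. Call an index $i<n$ *singular* if $3J_i$ meets $\mathcal C$. It suffices to show that there are at most $300$ singular indices, and none under the additional hypothesis.

Let $i_0$ be the first singular index, and take $c\in3J_{i_0}\cap\mathcal C$. Since $J_{i_0}\not\subset Z$, we have $|c|\ge\rho^{1/2}-4\rho\ge\rho$, so (G4) applies to $c$. Repeated use of (S5) gives

$$F^{i-i_0}(c)\in CJ_i\qquad(i_0\le i\le n).$$

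At each later singular index, this point is within $C\rho$ of $\mathcal C$. There $\min(|\xi'|,|\xi''|)\le C\rho\log g\le\rho^{1/2}$. By (G4), there are at most $300$ singular indices in total.

Under the additional hypothesis, we would also have $|F^{n-i_0}(c)|\le\rho^{1/2}+C\rho<\rho^{1/4}$. This contradicts (G4), so no index is singular. ∎

### S2.4 Proof of Lemma 5

Let $n\ge1$ be the first index for which $|I_n|>\rho$ or $I_n\subset Z$, with $n=\infty$ if there is none.

Consider any $0\le i\le\min(n,m)$ with $|I_i|\le\rho$. Let $V^i$ be the largest interval containing $I$ such that $F^j(V^i)$ lies in the closed $\rho/2$-neighborhood of $I_j$ for all $0\le j\le i$. These intervals are nested, and $V^i$ is $i$-admissible.

By (G3), $|F^j(V^i)|<\rho^2$ for $j<i$, because the next image has length at most $2\rho$. The constraints with $j<i$ are therefore slack. Maximality then gives

$$\rho/2\le|F^i(V^i)|\le2\rho .$$

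Suppose $n>m$. For $i<m$, the interval $F^i(V^{i+1})$ occupies a proportion at most $2\rho$ of $F^i(V^i)$. By Lemma 4, whose conclusion is trivial for $i=0$,

$$|V^{i+1}|\le C\rho^a|V^i|\le\rho^{a/2}|V^i|.$$

Thus $|V^m|\le2\rho\cdot\rho^{am/2}=2\rho r<r$, which contradicts $I\subset V^m$. So $n\le m$.

If $|I_n|>\rho$, then $|I_n|\le\rho\,g\log g\le g$ by (G1). Since $I$ is $n$-admissible, Lemma 4 gives (a).

Otherwise $I_n\subset Z$, and both parts of Lemma 4 apply to $V^n$. As $|V^n|<\rho^2$, on $V^n$ we obtain

$$|(F^n)'|\ge\frac1{C\rho}\ge2,\qquad\frac{|(F^n)''|}{|(F^n)'|^2}\le\frac C{|F^n(V^n)|}\le\frac{2C}\rho .$$

This is (b). ∎

### S2.5 Proof of Lemma 6

Call a subinterval of $I$ *expanding* if, for some $1\le n\le m$, it satisfies

$$|(F^n)'|\ge1+2\kappa,\qquad|(F^n)''|\le|(F^n)'|^2/(2r),$$

and its image under $F^n$ has length at least $(1+2\kappa)r$. By (2), the map $F_{l+n}\circ\dots\circ F_{l+1}$ then satisfies (3) there and has an image of length at least $r$. Cutting that image into pieces with lengths in $[r,2r]$ divides the subinterval into continuing intervals. It therefore suffices to divide $I$ into captured, discarded and expanding intervals. Note that $1+2\kappa<2$.

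If $I\subset U$, label all of $I$ captured. If $I\subset Z$ and $I\not\subset U$, then $I$ is expanding with $n=1$, by Lemma 3 and (G1). If alternative (b) of Lemma 5 holds, then $I$ is again expanding. Nothing is discarded in these cases.

Suppose now that alternative (a) holds, and let $h=F^n$. Divide $I$ into $\lceil r^{-1/3}\rceil$ equal pieces.

*Captured pieces.* By (G3), $F^{n+2}(u)=0$ for some $u\in I$. By regularity and (G1),

$$|(F^{n+2})'|\le Cg\,(g\log g)^2/|I|\le g^4/|I|\quad\text{on }I.$$

The points of $I$ within $g^{-7}|I|$ of $u$ are therefore mapped into $[-g^{-3},g^{-3}]$. They succeed, by (2) and Lemma 3. Label as captured all pieces consisting of such points. Their total length is at least $g^{-8}|I|$.

*Discarded pieces.* Among the other pieces, discard those on which $|\bar h'|\le r^{1/4}$ somewhere. Since $|\bar h''|\le C$, after rescaling they lie in $E=\{|\bar h'|\le2r^{1/4}\}$. We have $|\bar h(E)|\le2r^{1/4}$, so regularity gives

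$$|E|\le Cr^{a/4}=Cg^{-10}\le g^{-9}.$$

This proves property 2.

*Remaining pieces.* On each of them,

$$|h'|\ge\frac{\rho\,r^{1/4}}{2r}\ge2,\qquad\frac{|h''|}{|h'|^2}\le\frac C{\rho\,r^{1/2}}\le\frac1{2r},$$

and the image has length at least $\rho\,r^{7/12}/2\ge2r$. These pieces are expanding. ∎

### S2.6 Proof of Proposition 1

*Step 1: distortion.* Let $H=h_k\circ\dots\circ h_1$, where each factor satisfies (3). By the chain rule,

$$\frac{|H''|}{|H'|^2}\le\frac1r\sum_{i\ge0}(1+\kappa)^{-i}=\frac{1+\kappa}{\kappa r}.$$

The left side is the absolute derivative of $\log|H'|$ with respect to the image variable. If the image has length at most $2r$, it follows that

$$\max|H'|\le\Gamma\min|H'|.\tag{S7}$$

*Step 2: total loss.* Apply Lemma 6 repeatedly, starting from the given state $(I,l)$, and pull all the subdivisions back to $I$. This produces a tree of continuing intervals, each mapped onto a state by a map satisfying (S7).

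Within each such interval, the length discarded at the next subdivision is at most $\Gamma/g$ times the length captured at that subdivision. All captured intervals have disjoint interiors. The total length ever discarded is therefore at most $\Gamma|I|/g$.

*Step 3: every late state has a positive proportion of successes.* Let $\mathcal B$ be the basin of zero under $F$. It is open and contains $U$. We claim that every interval in $R_0$ of length at least $r$ meets $\mathcal B$.

If not, take a longest interval $J\subset R_0\setminus\mathcal B$, so that $|J|\ge r$. Its images also lie in $R_0\setminus\mathcal B$, so none is longer than $J$. By (G3), $|J|<\rho^2$. If $J\subset Z$, Lemma 3 gives a longer image. If $J\not\subset Z$, Lemma 5 does. This contradiction proves the claim.

By compactness, there are finitely many intervals inside $\mathcal B$ such that every interval in $R_0$ of length $r$ contains one of them. Some iterate of $F$ maps all of them into $[-g^{-3},g^{-3}]$. Since $F_l\to F$, all their points succeed when started at a sufficiently high level. Hence there is $\epsilon_0>0$, depending on $g$ and the sample, such that every state of sufficiently high level has a proportion at least $\epsilon_0$ of successful points.

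*Step 4: points that continue forever.* Let $S$ be the set of unsuccessful points of $I$ that lie in a continuing interval of every generation. By (3), these intervals shrink to the point, while their levels tend to infinity. By Step 3 and (S7), each sufficiently deep one has a proportion at least $\epsilon_0/\Gamma$ outside $S$. So no point of $S$ is a Lebesgue density point of $S$, and $|S|=0$.

Almost every unsuccessful point is therefore discarded at some stage, and Step 2 completes the proof. ∎

## S3 Proofs in Sections 3.2 and 3.3

### S3.1 Proof of Theorem 2

We use the setting of Section 4. Given $\xi$, call a starting value $y_1$ *good* if $y_1\in R_0$ and $|F_l'(y_{l-1})|\ge4$ for $2\le l\le l_0$.

*Step 1: the starting value is good with probability tending to one.* The variable $y_1/g$ has a fixed nondegenerate normal law. So $y_1\in R_0$ and $|y_1|\ge g^{1/2}$ with probability tending to one.

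Reveal the pairs $(\xi,\partial_y\xi)(t_l,y_{l-1})$ for $l=2,\dots,l_0$ in turn. Suppose that $0,y_1,\dots,y_{l-1}$ are at mutual distances at least $g^{1/2}$. Consider the pair at $(0,0)$, the pairs already revealed, and the next pair. Their unconditioned covariance matrix has unit diagonal, dimension $O(\log g)$, and off-diagonal entries $O(e^{-cg})$ for some $c>0$. It is therefore at least $\frac12\mathrm{Id}$, and so is the conditional covariance of the next pair.

It follows that $|F_l'(y_{l-1})|<4$ has conditional probability $O(1/g)$. Likewise, $y_l$ violates the separation with conditional probability $O(l_0g^{-1/2})$. Summing over $l$ gives $O(l_0^2g^{-1/2})\to0$.

*Step 2: few good starting values fail.* Fix $\xi$ satisfying (G1)–(G4), and divide $R_0$ into cells with lengths in $[r,2r]$. Let $y_1$ be good, and let $I$ be a cell containing $y_{l_0}$.

By (G1), $|F_l'|\ge3$ on the $2r$-neighborhood of $y_{l-1}$. So $F_l$ satisfies (3) there, and its image covers the $2r$-neighborhood of $y_l$. Pulling $I$ back along the orbit gives an interval $I^*\subset R$ containing $y_1$. The map $F_{l_0}\circ\dots\circ F_2$ sends $I^*$ diffeomorphically onto $I$ and satisfies (S7).

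If two such intervals have overlapping interiors, they map onto the same cell, and the map is monotone on their union. They therefore coincide.

By Proposition 1 and (S7), the proportion of each $I^*$ whose orbits do not converge to zero is at most $\Gamma^2/g$. The good starting values that fail thus have measure at most $\Gamma^2|R|/g=2\Gamma^2\log g$. The density of $y_1$ given $\xi$ is $O(1/g)$, so they have probability $O(g^{-1}\log g)$.

Together with Step 1 and Lemma 2, this proves $\pi_g(g\zeta,\lambda)\to1$.

*Step 3: integration.* By (1) and dominated convergence,

$$g\,p(g)=\int_{\mathbb R}\int_{-1}^1(1-\lambda)\,\phi(\zeta)\,\phi(\lambda/g)\,\pi_g(g\zeta,\lambda)\,d\lambda\,d\zeta\ \longrightarrow\ 2\phi(0)=\sqrt{2/\pi}.$$

The same limit holds for $g\,q(g)$. ∎

### S3.2 Proof of Corollary 1

Let $\mu$ be the conditional law and $\nu=\mathcal N(\alpha,\tau^2)\otimes\nu_g$. Formula (1) gives $p\,\mu\le q\,\nu$. Hence $\mu(A)-\nu(A)\le1-p/q$ for every Borel set $A$. Theorems 1 and 2 give $p/q\to1$ in both limits. ∎

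### S3.3 Proof of Corollary 2

On $\mathcal E$, put $e_l=y_l-y_\infty$. Then $e_l=(\lambda_\infty+o(1))e_{l-1}+O(t_l)$, and so

$$\frac{e_l}{t_l}=T(\lambda_\infty+o(1))\,\frac{e_{l-1}}{t_{l-1}}+O(1).$$

If $|\lambda_\infty|<1/T$, this sequence is bounded.

Now consider a fixed point with slope $|\lambda|>1/T$. By (S2), any two orbits that approach it at rate $O(t_l)$ eventually coincide. As in S1.1, such orbits have probability zero. The case $|\lambda_\infty|=1/T$ has probability zero by (1).

Therefore $p_1(g)$ is the integral in (1) over $|\lambda|<1/T$. With $\pi_g$ replaced by one, this integral equals $q(Tg)$. Since $1-\pi_g\ge0$, we obtain

$$0\le q(Tg)-p_1(g)\le q(g)-p(g).$$

By Theorem 1, the right side is at most $24g(1-q(g))\le24g(1-q(Tg))$, which gives the claim as $g\to0$. By Theorem 2 it is $o(1/g)$ as $g\to\infty$, while $q(Tg)\sim\sqrt{2/\pi}/(Tg)$. This gives the other claim. ∎
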